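# Convergence of Bayesian Learning in Smooth Economies: Correlated Equilibrium in Place of Contraction

Claude

*Autonomous unpublished manuscript*

We study myopic Bayesian agents with different priors and arbitrary private information, as in Nyarko (1997). Utilities are smooth and strongly concave. Each agent observes the statistic that determines her payoff, with additive noise of known law, and the true distribution of her information is absolutely continuous with respect to her prior. We prove that actions converge almost surely to the Nash equilibrium of the true game if that game has a unique correlated equilibrium obeying an $L^p$ error bound for some $p\ge2$. Contractions and strongly monotone games both qualify. The result is false for $p<2$. Uniqueness of correlated equilibrium alone is necessary and sufficient for convergence in probability in all such economies. In the linear Muth market, the restriction $|\beta|<1$ on the slope of demand becomes $\beta>-1$. *Journal of Economic Literature* Classification Numbers: C72, C73, D83, D84.

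## 1. INTRODUCTION

A firm that forecasts a price must forecast the output of its competitors, and therefore their forecasts. If the firms have different priors and different information, it is not evident that experience will bring them to equilibrium.

Nyarko [17], generalizing examples of Townsend [20] and Feldman [5], proved that it does when priors are mutually absolute continuous, best responses form a contraction, and each agent learns the limit of a payoff-relevant statistic. The contraction makes actions continuous functions of hierarchies of beliefs about fundamentals, and those hierarchies converge. It is a severe restriction, which excludes even a competitive market whose demand curve is steep.

This paper replaces the contraction by a condition on the correlated equilibria of the true game. We assume throughout that agents are myopic, that utilities are smooth and strongly concave, that the payoff-relevant statistic is observed with noise, and that a one-sided absolute continuity condition holds. There are three contributions.

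First, actions converge almost surely if the true game satisfies a condition $(U_p)$ for some $p\ge 2$ (Theorem 7.1). Condition $(U_2)$ says that every $\varepsilon$-correlated equilibrium has mean square distance $O(\varepsilon)$ from the Nash equilibrium. Strongly monotone games satisfy $(U_2)$, and contractions satisfy $(U_p)$ for large $p$. The condition is not imposed on the other games that the agents consider possible. We also bound the total number of dates at which play is far from equilibrium.

Second, the threshold $p=2$ is exact. There is an economy with a common prior, satisfying $(U_p)$ for every $p\in(1,2)$, in which actions almost surely fail to converge to equilibrium (Proposition 8.2).

Third, we obtain two characterizations. Convergence in probability is guaranteed if and only if the correlated equilibrium is unique. With scalar actions, affine marginal utilities and an interior equilibrium, the same is true of almost sure convergence.

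The theorem of [17] needs no differentiability. Its hypothesis on observations refers to the limit of play, which need not exist without a contraction. We assume instead the noisy observations by which that hypothesis is verified in the examples of [17]. Within smooth economies with such observations, our theorem is strictly more general.

The closest other work concerns correlated equilibrium. Nyarko [16] showed that Bayesian learning leads to correlated equilibria in finite games. Dawid [4] showed that a Bayesian expects to be calibrated, and Foster and Vohra [7] that best responses to calibrated forecasts have empirical distributions approaching the correlated equilibria. Neyman [15] and Ui [21] proved uniqueness of correlated equilibrium in smooth games with a strictly concave potential or strictly monotone marginal utilities. Combining these ideas gives equilibrium play on a set of dates of density one. Foster and Hart [6] likewise obtain approximate equilibrium play most of the time. Such conclusions allow infinitely many large departures from equilibrium. Our task is to exclude these, and Proposition 8.2 shows that uniqueness alone does not do so.

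Convergence of play itself is known for specified adjustment rules, such as the gradient methods of [12] and the responses to a publicly announced posterior in [23]. Tao and Xu [19] allow different priors, but take beliefs to be common knowledge and data to be public. The role of contraction in reasoning about higher-order beliefs is studied in [8] and [22]. We know of no earlier almost sure result for Bayesian agents with arbitrary private information that covers strongly monotone games.

## 2. A MOTIVATING EXAMPLE

A continuum of firms is divided into finitely many classes with shares $s_i>0$. At date $n$ each firm of class $i$ produces $a_{in}\in[0,\bar y]$ at cost $a_{in}^2/2$. It then sees the price

$$z_n=\alpha-\beta\sum_j s_ja_{jn}+\varepsilon_n ,$$

where the shocks are i.i.d. with mean zero. The pair $(\alpha,\beta)$ lies in a bounded set, and both coordinates may be unknown. Suppose that the true $\beta$ exceeds $-1$ and that $y^*=\alpha/(1+\beta)$ lies in $[0,\bar y]$. For $\beta\ge1$ the expansion of output in iterated average opinions, used in [17], is not available. Here is an outline of the argument that replaces it.

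*Step I (The gain from moving toward equilibrium).* Write $x_i=a_i-y^*$, and let $v_i(a)=\alpha-\beta\sum_js_ja_j-a_i$ be marginal profit. Then

$$\sum_is_iv_i(a)(y^*-a_i)=\sum_is_ix_i^2+\beta\Big(\sum_is_ix_i\Big)^2\ge\min\{1,1+\beta\}\sum_is_ix_i^2. \tag{2.1}$$

Thus the firms gain on average from individual moves toward $y^*$.

*Step II (Optimality along a sample path).* Consider the dates at which a firm's output falls in a given short interval at distance about $2^{-k}$ from $y^*$. The firm recognizes these dates in advance and sees the price afterwards, so its forecast errors on them nearly cancel. Over the whole future, the gain it forgoes on these dates is $O(k+1)$, apart from a small multiple of the squared deviations.

*Step III (Adding over distances).* Steps I and II bound the sum of squared deviations by the divergent series $\sum_k(k+1)$. However, (2.1) survives, with a smaller constant, if the $i$th term on each side is multiplied by $|x_i|^\sigma$ for a small $\sigma>0$. The bound becomes

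$$\sum_n\sum_i|a_{in}-y^*|^{2+\sigma}\le C\sum_k(k+1)2^{-\sigma k}<\infty ,$$

and outputs converge. The idea of gaining a little in the exponent is borrowed from Meyers' estimate for elliptic equations [13].

### 2.1. *Plan of the Paper*

Sections 3 and 4 give notation and the model. Sections 5, 6 and 7 carry out the three steps in general. Section 8 contains the counterexamples. The proofs are collected in the appendix.

## 3. TERMINOLOGY

The set $I$ is finite. Euclidean norms are written $|\cdot|$, except that for a profile $a=(a_i)_{i\in I}$ we put $|a|=\max_i|a_i|$. For a finite set, $|\cdot|$ is its cardinality. A *dyadic cube* of side $\ell=2^{-k}$, $k=0,1,\dots$, is a set $\ell(j+[0,1)^K)$ with $j\in\mathbb Z^K$. Conditional expectations are fixed versions. The letter $C$ denotes finite constants that may change from line to line.

## 4. THE FORMAL MODEL

### 4.1. *Actions and Utilities*

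Agent $i\in I$ has a nonempty compact convex action set $A_i\subset\mathbb R^K$, and $A=\prod_iA_i$. The fundamentals are $\theta=(\theta_0,(\theta_i)_{i\in I})$, where $\theta_0$ lies in a measurable space and $\theta_i$ in a compact metric space $\Theta_i$. The utility from choosing $x\in A_i$ when the profile is $a$ is

$$u_i(\theta,x,a)=U_i\big(\theta_i,x,H_i(\theta,a)\big). \tag{4.1}$$

This is the representation (8.2) of [17]. If $i$ is a single player, $H_i$ does not depend on $a_i$. If $i$ is a class of identical negligible agents, it may.

**Condition (S).** Each $H_i$ is measurable, takes values in a compact cube $\mathcal H\subset\mathbb R^m$, and is Lipschitz in $a$ for each $\theta$. Each $U_i$ is continuous, and differentiable in $x$, and $U_i+\kappa|x|^2/2$ is concave in $x$ for some $\kappa>0$. The gradient $g_i=\nabla_xU_i$ is Lipschitz in $(x,h)$, and $(\theta_i,x)\mapsto g_i(\theta_i,x,\cdot)$ is continuous into $C^2(\mathcal H;\mathbb R^K)$.

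Marginal utility is $v_i(\theta,a)=g_i(\theta_i,a_i,H_i(\theta,a))$. We write $\Gamma_\theta$ for the complete information game with fundamentals $\theta$.

### 4.2. *Beliefs and Observations*

All random variables are defined on one measurable space. It carries a true probability $P$ and a prior $\mu_i$, with expectation $E_i$, for each agent. Agent $i$ has an increasing sequence of $\sigma$-algebras $\mathcal F_{in}$, $n\ge1$, and $\theta_i$ is $\mathcal F_{i1}$-measurable. Put

$$\mathcal F_{i\infty}=\bigvee_n\mathcal F_{in},\qquad \mathcal G_n=\sigma(\theta)\vee\bigvee_j\mathcal F_{jn}.$$

Her action $a_{in}$ is $\mathcal F_{in}$-measurable and myopically optimal. That is, for every $\mathcal F_{in}$-measurable $x$ with values in $A_i$,

$$E_i[u_i(\theta,x,a_n)-u_i(\theta,a_{in},a_n)\mid\mathcal F_{in}]\le0\qquad\mu_i\text{-a.s.} \tag{4.2}$$

Let $h_{in}=H_i(\theta,a_n)$.

**Condition (O).** There is an $\mathcal F_{i,n+1}$-measurable observation $z_{in}=h_{in}+\varepsilon_{in}$. Under both $P$ and $\mu_i$, the noise $\varepsilon_{in}$ is independent of $\mathcal G_n$ and has the same law $\lambda_i$, which does not depend on $n$.

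**Condition (AC).** If $F\in\mathcal F_{i\infty}$ and $\mu_i(F)=0$, then $P(F)=0$.

An *economy* is a model satisfying (4.2), (S), (O) and (AC).

The law $\lambda_i$ is arbitrary and need have no moments. The noises of different agents may be correlated or identical, and agents may receive any further signals consistent with (O). Condition (AC), which is in the spirit of Kalai and Lehrer [11], concerns only the agent's own information. It is weaker than the mutual absolute continuity condition (GH) of [17].

## 5. STEP I: A CONDITION ON THE TRUE GAME

### 5.1. *Uniqueness of Order $p$*

Fix $\theta$ and drop it from the notation. A *Nash equilibrium* is a profile $a^*$ such that $a_i^*$ maximizes $u_i(\cdot,a^*)$ for each $i$. One exists by Brouwer's theorem. For a probability $\nu$ on $A$, the regret of agent $i$ at the action $x$ is

$$R_i(x)=\max_{y\in A_i}E_\nu[u_i(y,a)-u_i(x,a)\mid a_i=x].$$

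We call $\nu$ a *correlated equilibrium* if $R_i(a_i)=0$ $\nu$-a.s. for all $i$. Let $p>1$.

**Condition $(U_p)$.** There are a Nash equilibrium $a^*$ and a constant $C$ such that, for every finitely supported $\nu$,

$$E_\nu|a-a^*|^p\le C\sum_iE_\nu\big[R_i(a_i)^{p/2}\big]. \tag{5.1}$$

For $p=2$ the sum on the right is the total gain available from disobeying the recommendations of $\nu$.

**PROPOSITION 5.1.** *Assume* (S).

(a) *Under $(U_p)$, the point mass at $a^*$ is the only correlated equilibrium.*

(b) *Let $a^*$ be a Nash equilibrium and $\gamma<1$. Suppose that for all $i$ and $r\ge0$, agent $i$'s best response to any finitely supported belief on $\{a:|a-a^*|\le r\}$ is within $\gamma r$ of $a_i^*$. Then $(U_p)$ holds for all large $p$.*

(c) *Let $a^*$ be a Nash equilibrium. Suppose there are $d_i>0$ with*

$$\sum_id_i\langle v_i(a),a_i^*-a_i\rangle\ge|a-a^*|^2\qquad\text{for all }a\in A. \tag{5.2}$$

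*Then $(U_2)$ holds.*

The contraction property of [17] implies the hypothesis of (b). To see this, take a type who is sure of $\theta$, and compare the constant decision rules $a_j^*$ with rules whose values are within $r$ of them. Inequality (5.2) holds in every strongly monotone game.

### 5.2. *Example (The Muth Models)*

In Section 2 take $H_i=\alpha-\beta\sum_js_ja_j$ and $U_i=xh-x^2/2$. By (2.1), condition (5.2) holds whenever $\beta>-1$.

More generally, let the expected price be any nonincreasing Lipschitz function $W(y)$ of aggregate output $y$. Let the costs $c_i$ be strongly convex with Lipschitz derivatives. If $y^*$ is equilibrium aggregate output, the first-order conditions at $a^*$ give

$$\sum_is_iv_i(a)(a_i^*-a_i)\ge(W(y)-W(y^*))(y^*-y)+\sum_is_i\big(c_i'(a_i)-c_i'(a_i^*)\big)(a_i-a_i^*).$$

The first term on the right is nonnegative, so (5.2) holds however steep demand is.

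## 6. STEP II: OPTIMALITY ALONG SAMPLE PATHS

Condition (4.2) concerns subjective expectations. The next result converts it into inequalities about realized play in the true game. It is a quantitative form of the calibration property of [4], valid at all locations and scales at once.

**THEOREM 6.1.** *In any economy the following holds $P$-a.s. For every $\eta>0$ there is a finite $B$, depending on the sample path, such that*

$$\sum_{n\in\mathcal D}\langle v_i(\theta,a_n),y-a_{in}\rangle\le\big(\ell+\operatorname{dist}(y,Q)\big)\Big[\eta\sum_{n\in\mathcal D}|h_{in}-\bar h|^2+B\ell|\mathcal D|+\frac{B(k+1)}{\ell}\Big] \tag{6.1}$$

*for all $i\in I$, $N\ge1$, $y\in A_i$, $\bar h\in\mathcal H$ and all dyadic cubes $Q$ of side $\ell=2^{-k}$. Here $\mathcal D=\{n\le N:a_{in}\in Q\}$.*

## 7. STEP III: CONVERGENCE TO EQUILIBRIUM

We can now state the main theorem.

**THEOREM 7.1.** *In any economy the following holds $P$-a.s. If the true game $\Gamma_\theta$ satisfies $(U_p)$ for some $p\ge2$, then $a_n$ converges to its Nash equilibrium $a^*(\theta)$. Moreover, there is a finite $C$, depending on the sample path, such that*

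$$\big|\{n\ge1:|a_n-a^*(\theta)|>r\}\big|\le C\,r^{-p}\log(1/r)\qquad\text{for all }r\in(0,1/2]. \tag{7.1}$$

The equilibrium may lie on the boundary of $A$, and the agents need not learn $\theta$. For $p=2$ the power of $r$ cannot be improved (see Section 8.2).

If the correlated equilibrium is unique but no error bound is available, a weaker conclusion remains.

**PROPOSITION 7.2.** *In any economy in which $\Gamma_\theta$ has $P$-a.s. a unique correlated equilibrium, $a_n\to a^*(\theta)$ in $P$-probability.*

In linear models with an interior equilibrium, the error bound follows from uniqueness.

**COROLLARY 7.3.** *Let $\Gamma$ be a game satisfying* (S) *in which each $A_i$ is an interval and $v(a)=-J(a-a^*)$, for a matrix $J$ and an interior profile $a^*$. The following are equivalent.*

(i) *$DJ+J^{\top}D$ is positive definite for some positive diagonal matrix $D$.*

(ii) *$\Gamma$ satisfies $(U_2)$.*

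(iii) *In every economy, $a_n\to a^*$ on $P$-almost every path whose true game is $\Gamma$.*

(iv) *$\Gamma$ has a unique correlated equilibrium.*

### 7.1. *Example (The Muth Model, Concluded)*

Under (O) and (AC), outputs in Section 2 converge almost surely to $\alpha/(1+\beta)$ whenever $\beta>-1$. In this market $J\mathbf 1=(1+\beta)\mathbf 1$, so (i) fails when $\beta\le-1$. For interior equilibria, therefore, the condition $\beta>-1$ is exact. It is also the familiar condition for stability of least squares learning [3].

Proposition 9.1 of [17] asserts that for $\beta\ge1$ any process of outputs in $[0,\alpha]$ can be rationalized. Its proof chooses the beliefs about current actions afresh at each date, so as to justify the prescribed output. Theorem 7.1 shows that this freedom disappears when those beliefs are obtained by conditioning priors that satisfy (O) and (AC).

## 8. WHAT HAPPENS WHEN THE CONDITIONS FAIL?

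### 8.1. *Several Correlated Equilibria*

The usual sunspot construction gives the converse of Proposition 7.2.

**PROPOSITION 8.1.** *If a game $\Gamma$ satisfies* (S) *and has more than one correlated equilibrium, there is an economy with a common prior in which $\Gamma$ is known to be the true game and $a_n$ does not converge in probability.*

### 8.2. *Exponents Below Two*

**PROPOSITION 8.2.** *There is an economy with three classes, $A_i=[0,1]$, a common prior and normal noise, in which every $\Gamma_\theta$ satisfies $(U_p)$ for all $p\in(1,2)$, and yet*

$$\limsup_n|a_n-a^*(\theta)|=1\qquad P\text{-a.s.}$$

In this economy class 1 estimates $\theta$. When its error is $s$, the other two classes can sustain a chain of actions $s,2s,4s,\dots,1$, in which each is unsure whether the other is one step above or one step below. Chains of this kind come from Rubinstein [18] and Kajii and Morris [10]. The top is reached with probability of order at least $s^2$. The squared estimation errors have an infinite sum, so the top is reached infinitely often. Play nevertheless converges in probability, by Proposition 7.2.

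Class 1 by itself forms an economy satisfying $(U_2)$ in which $\sum_n|a_n-a^*|^2=\infty$ almost surely. Hence for $p=2$ the bound (7.1) cannot be replaced by $Cr^{-q}$ with $q<2$.

### 8.3. *No Observations*

Under a contraction and (GH), actions converge even if nothing is observed [17, Corollary 7.2]. This is not so under $(U_2)$. Let $A_1=A_2=[-1,1]$, $U_i=xh-x^2/2$, $H_1=2a_2$ and $H_2=-2a_1$. Then (5.2) holds with $a^*=0$. Suppose agent $i$ sees only a sign $\xi_i$. Both priors make each sign uniform, with $E_1\xi_1\xi_2=1/2$ and $E_2\xi_1\xi_2=-1/2$. The priors are mutually absolutely continuous, and $a_{in}=(-1)^n\xi_i$ satisfies (4.2). So (O) cannot be dropped.

## 9. APPENDIX: THE PROOFS

When one game and one Nash equilibrium are fixed, we drop $\theta$ and translate the action sets so that $a^*=0$. We let $L$ be a Lipschitz constant for all $H_i$, $v_i$ and $\nabla_xu_i$, and put $\Delta=\max_{a\in A}|a|$. For $y\in A_i$,

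$$u_i(y,a)-u_i(a_i,a)\le\langle v_i(a),y-a_i\rangle-\tfrac\kappa2|y-a_i|^2,\qquad\langle v_i(0),y\rangle\le0. \tag{9.1}$$

***Proof of Proposition 5.1.*** (a) Let $\nu$ be a correlated equilibrium. Partition each $A_i$ into finitely many Borel sets of diameter at most $\varepsilon$, and move each action to a chosen point of its set. The difference $u_i(y,a)-u_i(a_i,a)$ is Lipschitz in $a$, uniformly in $y$, so the new distribution has regrets at most $C\varepsilon$. Apply (5.1) and let $\varepsilon\to0$.

(b) Write $b_i(a)$ for the best response to the law of a finitely valued random profile $a$. Adding the two first-order conditions and using strong concavity gives $|b_i(a)-b_i(a')|\le(L/\kappa)E|a-a'|$.

Fix $t>1$ with $\gamma t<1$, and let $s=(E|a|^p)^{1/p}$. Let $a'=a$ if $|a|\le ts$ and $a'=0$ otherwise. Then $E|a-a'|\le t^{1-p}s$. Therefore

$$|b_i(a)|\le\gamma_ps,\qquad\text{where }\gamma_p=\gamma t+(L/\kappa)t^{1-p}.$$

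Apply this to the conditional law of $\nu$ given $a_i=x$. By strong concavity, $x$ is within $(2R_i(x)/\kappa)^{1/2}$ of the best response. So, in $L^p(\nu)$,

$$\|a_i\|_p\le\gamma_p\|a\|_p+\|(2R_i/\kappa)^{1/2}\|_p .$$

Finally $\|a\|_p\le|I|^{1/p}\max_i\|a_i\|_p$, and $|I|^{1/p}\gamma_p<1$ for large $p$. This gives (5.1).

(c) For $t\in(0,1]$, the deviation from $x$ to $(1-t)x$ shows that

$$R_i(x)\ge tE_\nu[\langle v_i(a),-x\rangle\mid a_i=x]-Lt^2|x|^2/2 .$$

By (5.2), $E_\nu|a|^2\le t^{-1}\sum_id_iE_\nu R_i+(Lt/2)(\sum_id_i)E_\nu|a|^2$. Take $t$ small. ∎

***Proof of Theorem 6.1.*** Fix $i$. Since the noise may have no moments, we first construct a bounded estimate of marginal utility.

**LEMMA 9.1.** *For each $\eta>0$ there is a bounded Borel function $\Phi(s,z)$ of $z\in\mathbb R^m$ and $s=(\theta_i,x,e,\bar h)$, where $x\in A_i$, $|e|\le1$ and $\bar h\in\mathcal H$, such that $f(s,h)=\int\Phi(s,h+\varepsilon)\lambda_i(d\varepsilon)$ satisfies*

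$$0\le\langle g_i(\theta_i,x,h),e\rangle-f(s,h)\le\eta|h-\bar h|^2\qquad\text{for all }h\in\mathcal H. \tag{9.2}$$

*Proof.* The characteristic function of $\lambda_i$ has no zero in some ball about the origin. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in this ball. Divide each coefficient of $f\in\mathcal T$ by the corresponding value of the characteristic function. This gives a bounded real function $\Phi$, depending linearly on $f$, with $f(h)=\int\Phi(h+\varepsilon)\lambda_i(d\varepsilon)$. It therefore suffices to find $f(s,\cdot)$ satisfying (9.2) in a fixed finite-dimensional subspace of $\mathcal T$, with coefficients that are bounded Borel functions of $s$.

The space $\mathcal T$ is dense in $C^2(\mathcal H)$. Indeed, polynomials are dense, and $\prod_jh_j^{n_j}$ is the $C^2$ limit of $\prod_j(\sin(th_j)/t)^{n_j}$ as $t\to0$.

By (S), the functions $\psi=\langle g_i(\theta_i,x,\cdot),e\rangle$ form a compact subset of $C^2(\mathcal H)$. So we can choose $f^0$ from a finite subset of $\mathcal T$, as a Borel function of $(\theta_i,x,e)$, so that the value, gradient and Hessian of $\zeta=\psi-f^0$ have norm at most $\eta/3$ on $\mathcal H$.

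Fix $t\in(0,1]$ smaller than the radius of the ball, with $t\operatorname{diam}\mathcal H\le1$. For $w=h-\bar h$ put

$$S(w)=\big(\sin(tw_j)/t\big)_j,\qquad q(w)=4\sum_j(1-\cos tw_j)/t^2 .$$

Then $|S(w)-w|\le|w|^2/2$ and $|w|^2\le q(w)\le2|w|^2$. Define

$$f(s,h)=f^0(h)+\zeta(\bar h)+\langle\nabla\zeta(\bar h),S(w)\rangle-(\eta/3)q(w).$$

By Taylor's theorem, $|\zeta(h)-\zeta(\bar h)-\langle\nabla\zeta(\bar h),S(w)\rangle|\le(\eta/3)|w|^2$. This gives (9.2), and $f$ has the required form. ∎

We return to the theorem. It is enough to treat each rational $\eta$. Write $v_n=v_i(\theta,a_n)$ and $\hat v_n=E_i[v_n\mid\mathcal F_{in}]$. In (4.2) take $x=a_{in}+t(y-a_{in})$, divide by $t$ and let $t\downarrow0$, for $y$ in a countable dense set. We obtain

$$\langle\hat v_n,y-a_{in}\rangle\le0\qquad\text{for all }y\in A_i. \tag{9.3}$$

This holds $\mu_i$-a.s., and hence $P$-a.s. by (AC).

For each $k$ choose a $2^{-k}$-net of $\mathcal H$ with at most $C2^{km}$ points. A *test of level $k$* consists of:

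- a dyadic cube $Q$ of side $\ell=2^{-k}$ that meets $A_i$;
- a point $\bar h$ of the net;
- a process $e_n$ that is either a constant signed coordinate vector, or $1_{\{a_{in}\in Q\}}(c_Q-a_{in})/(\sqrt K\ell)$, where $c_Q$ is the center of $Q$.

There are at most $C2^{k(K+m)}$ tests of level $k$.

Given a test, let $s_n=(\theta_i,a_{in},e_n,\bar h)$ and $Z_n=\Phi(s_n,z_{in})$, and let $B_0$ bound $|\Phi|$. By (O), the conditional mean of $Z_n$ given $\mathcal G_n$ is $f(s_n,h_{in})$ under both $P$ and $\mu_i$. Put

$$\xi_n=f(s_n,h_{in})-Z_n,\qquad\xi_n'=Z_n-E_i[Z_n\mid\mathcal F_{in}].$$

The first inequality in (9.2) gives $E_i[Z_n\mid\mathcal F_{in}]\le\langle\hat v_n,e_n\rangle$. This holds $\mu_i$-a.s., and so $P$-a.s. With the second inequality in (9.2), it yields

$$\langle v_n-\hat v_n,e_n\rangle\le\eta|h_{in}-\bar h|^2+\xi_n+\xi_n'\qquad P\text{-a.s.} \tag{9.4}$$

The $\xi_n$ are martingale differences for $P$ and the filtration $(\mathcal G_{n+1})$, bounded by $2B_0$. The event $\{a_{in}\in Q\}$ belongs to $\mathcal F_{in}$. By Hoeffding's lemma,

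$$\exp\Big(\ell\sum_{n\in\mathcal D}\xi_n-2B_0^2\ell^2|\mathcal D|\Big)$$

is a supermartingale in $N$. By the maximal inequality, outside an event of probability $e^{-(K+m)k-T}$,

$$\sum_{n\in\mathcal D}\xi_n\le2B_0^2\ell|\mathcal D|+\frac{(K+m)k+T}{\ell}\qquad\text{for all }N. \tag{9.5}$$

These probabilities sum over all tests to at most $Ce^{-T}$. So $P$-a.s. some finite $T$ makes (9.5) true for all tests.

The same argument applies to $\xi_n'$ under $\mu_i$ and the filtration $(\mathcal F_{i,n+1})$. The event that some finite $T$ works for $\xi_n'$ belongs to $\mathcal F_{i\infty}$, so by (AC) it too has $P$-probability one.

Now sum (9.4). An arbitrary $\bar h\in\mathcal H$ is within $\ell$ of a point of the net. Hence $P$-a.s. there is a finite $B'$ such that

$$\sum_{n\in\mathcal D}\langle v_n-\hat v_n,e_n\rangle\le2\eta\sum_{n\in\mathcal D}|h_{in}-\bar h|^2+B'\ell|\mathcal D|+B'(k+1)/\ell$$

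for all $Q$, $N$, $\bar h$ and all the listed processes $e_n$. On $\mathcal D$, the vector $y-a_{in}=(y-c_Q)+(c_Q-a_{in})$ is a combination of those processes. Its coefficients are nonnegative, do not depend on $n$, and sum to at most $2K(\ell+\operatorname{dist}(y,Q))$. Adding (9.3) gives (6.1) with $4K\eta$ in place of $\eta$, which suffices. ∎

***Proof of Theorem 7.1.*** We need two lemmas about a fixed game. The first obtains from $(U_p)$ a substitute for (2.1). It is a quantitative version of the duality for correlated equilibrium in [9] and [14].

**LEMMA 9.2.** *Suppose $(U_p)$ holds with $p\ge2$. There are $c>0$, $M<\infty$ and maps $\delta_i:A_i\to A_i$ with $|\delta_i(x)-x|\le M|x|$ such that the functions*

$$G_i(a)=|a_i|^{p-2}\langle v_i(a),\delta_i(a_i)-a_i\rangle ,$$

*taken to be zero when $a_i=0$, satisfy $\sum_iG_i(a)\ge c|a|^p$ for all $a\in A$.*

*Proof.* We first obtain the inequality on average. Fix a finitely supported $\nu$, with expectation $E$, and let $V=E|a|^p$. Let $\tau\in(0,1)$ be a constant to be chosen. For $x$ in the support of $a_i$ put

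$$\bar v_i(x)=E[v_i(a)\mid a_i=x],\qquad s_i(x)=E[|a|^p\mid a_i=x]^{1/p}.$$

Call $x$ *minor* if $|x|\le\tau s_i(x)$. In particular, $0$ is minor. Set $\delta_i(x)=x$ if $x$ is minor or outside the support. Otherwise let $\delta_i(x)$ attain

$$\pi_i(x)=\max_{y\in A_i}\big\{\langle\bar v_i(x),y-x\rangle-\tfrac\kappa4|y-x|^2\big\}\ge0 .$$

In this case $\delta_i(x)$ is the projection of $x+2\bar v_i(x)/\kappa$ on $A_i$. By (9.1), $0$ is the projection of $2v_i(0)/\kappa$. Projections are nonexpansive, so $|\delta_i(x)|\le|x|+2Ls_i(x)/\kappa$. Thus $|\delta_i(x)-x|\le M|x|$ with $M=2+2L/(\kappa\tau)$. Also

$$W:=E\sum_iG_i(a)\ge\sum_iE\big[|a_i|^{p-2}\pi_i(a_i);\ a_i\text{ not minor}\big].$$

Call $x$ *retained* if it is not minor and $\pi_i(x)\le|x|^2$. Obtain $a'$ from $a$ by replacing with $0$ each coordinate that is not retained. Treating separately the minor coordinates and those with $\pi_i(x)>|x|^2$, we get

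$$E|a-a'|^p\le|I|\tau^pV+W. \tag{9.6}$$

Apply (5.1) to the distribution that selects $a'$ with probability $t$ and the profile $0$ with probability $1-t$. Given that agent $i$ plays $0$, the whole profile is $0$ with probability at least $1-t$. Her mean marginal utility is then within $L\Delta t$ of $v_i(0)$. By (9.1), $R_i(0)\le(L\Delta t)^2/(2\kappa)$.

At a retained $x$, (9.1) and the inequality $Lbw\le\kappa w^2/4+L^2b^2/\kappa$ give

$$R_i(x)\le\pi_i(x)+(L^2/\kappa)\big(E[|a-a'|\mid a_i=x]\big)^2 .$$

Moreover $\pi_i(x)^{p/2}\le|x|^{p-2}\pi_i(x)$ at such an $x$. Divide (5.1) by $t$ and let $t\to0$. The contribution of $R_i(0)$ vanishes, and Jensen's inequality yields

$$E|a'|^p\le C\big(W+E|a-a'|^p\big).$$

Together with (9.6), this gives $V\le C_1(W+\tau^pV)$, where $C_1$ depends on neither $\nu$ nor $\tau$. Choose $\tau$ with $C_1\tau^p\le1/2$. Then $W\ge cV$ with $c=1/(2C_1)$, and $c$ and $M$ do not depend on $\nu$.

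The tuples $(\delta_i)$ obeying $|\delta_i(x)-x|\le M|x|$ form a convex set that is compact under pointwise convergence. For each $a$, $\sum_iG_i(a)$ is a continuous affine function on this set. By the minimax theorem and what we have just proved, for each finite set of profiles some tuple satisfies $\sum_iG_i(a)\ge c|a|^p$ on that set. Compactness gives a tuple that works for all $a$. ∎

The maps $\delta_i$ need not be measurable. We shall use them at only countably many points.

**LEMMA 9.3.** *In the setting of Lemma 9.2 there is $\sigma\in(0,1/2]$ with the following property. If $w:(0,\infty)\to(0,\infty)$ satisfies $|\log w(s)-\log w(t)|\le\sigma|\log s-\log t|$, then*

$$\sum_{i:\,a_i\ne0}w(|a_i|)G_i(a)\ge\frac c2\,w(|a|)|a|^p\qquad\text{for all }a\ne0. \tag{9.7}$$

*Proof.* Put $\Lambda=LM$ and $t_i=|a_i|/|a|$. If $b\in A$ and $b_i=a_i$, then

$$|G_i(a)-G_i(b)|\le\Lambda|a_i|^{p-1}|a-b|. \tag{9.8}$$

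Take for $b$ the profile whose other coordinates are zero. Lemma 9.2 gives $G_i(b)\ge0$, so $G_i(a)\ge-\Lambda t_i|a|^p$.

Let $\tau\in(0,1)$ and $I'=\{i:t_i\ge\tau\}$. Apply Lemma 9.2 to the profile obtained from $a$ by setting the coordinates outside $I'$ to zero. That profile has norm $|a|$, so (9.8) gives

$$\sum_{i\in I'}G_i(a)\ge(c-|I|\Lambda\tau)|a|^p .$$

Write $\tilde G_i=G_i(a)/|a|^p$ and $w_i=w(|a_i|)/w(|a|)\in[t_i^\sigma,t_i^{-\sigma}]$. For $i\notin I'$ with $a_i\neq0$, we have $w_i\tilde G_i\ge-\Lambda t_i^{1-\sigma}\ge-\Lambda\sqrt\tau$. For $i\in I'$, since $\tilde G_i+\Lambda\ge0$,

$$w_i\tilde G_i\ge\tau^\sigma(\tilde G_i+\Lambda)-\tau^{-\sigma}\Lambda .$$

Hence

$$\sum_{i:\,a_i\neq0}w_i\tilde G_i\ge\tau^\sigma(c-|I|\Lambda\tau)-|I|\Lambda(\tau^{-\sigma}-\tau^\sigma)-|I|\Lambda\sqrt\tau .$$

This exceeds $c/2$ if first $\tau$ and then $\sigma$ is chosen small. ∎

Now fix a sample path on which Theorem 6.1 holds and $\Gamma_\theta$ satisfies $(U_p)$ with $p\ge2$. The rest of the argument is deterministic.

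*Choice of constants.* Take $c,M,\sigma$ from the lemmas. Choose $\eta>0$ with $4|I|(M+1)L^2\Delta\eta\le c/8$, and take $B$ from Theorem 6.1. Then choose $\rho\in(0,1/2]$ with

$$\rho\Delta<1,\qquad|I|(M+1)(2L+B)\rho\le c/8 .$$

For $r\in(0,1/2]$ put

$$w(t)=\min\{t/r,\,r/t\}^\sigma,\qquad\varphi(t)=w(t)t^p,\qquad\varphi(0)=0 .$$

Lemma 9.3 applies to $w$. Both $\varphi(t)$ and $\varphi(t)/t$ are increasing. No constant below depends on $r$ or $N$.

*Rounding the actions.* Among the dyadic cubes that meet $A_i$ and satisfy $\operatorname{diam}Q\le\rho\operatorname{dist}(0,Q)$, let $\mathcal Q_i$ be the family of maximal ones. They are disjoint and cover $A_i\setminus\{0\}$. None has side $1$, because $\rho\Delta<1$.

The parent of a cube $Q\in\mathcal Q_i$ of side $\ell$ violates the defining inequality, so $\operatorname{dist}(0,Q)\le4\sqrt K\ell/\rho$. Consequently $\mathcal Q_i$ has a bounded number of cubes of each side.

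For $Q\in\mathcal Q_i$ let $x_Q$ maximize $\langle v_i(0),\cdot\rangle$ on $\overline Q\cap A_i$. Then

$$\ell\le\operatorname{diam}Q\le\rho|x_Q|\le5\sqrt K\ell . \tag{9.9}$$

Put $y_Q=\delta_i(x_Q)$ and $\omega_Q=w(|x_Q|)|x_Q|^{p-2}$.

For a profile $a$, let $a_i'=x_Q$ if $a_i\in Q\in\mathcal Q_i$, and $a_i'=0$ if $a_i=0$. Then $|a-a'|\le\rho|a|$, so $|a|\le2|a'|$. If $a_i\in Q$, then

$$\omega_Q|x_Q|\le\varphi(|a'|)/|a'| . \tag{9.10}$$

*A lower bound at each profile.* For $a_i\in Q$,

$$\begin{aligned}\langle v_i(a),y_Q-a_i\rangle={}&\langle v_i(a'),y_Q-x_Q\rangle+\langle v_i(a)-v_i(a'),y_Q-x_Q\rangle\\&+\langle v_i(a)-v_i(0),x_Q-a_i\rangle+\langle v_i(0),x_Q-a_i\rangle .\end{aligned}$$

The last term is nonnegative by the choice of $x_Q$. The two middle terms sum to at least $-2L(M+1)\rho|a'||x_Q|$. Multiply by $\omega_Q$, sum over $i$, and use (9.7) at $a'$ together with (9.10). This gives

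$$\sum_i\sum_{Q\in\mathcal Q_i}1_{\{a_i\in Q\}}\,\omega_Q\langle v_i(a),y_Q-a_i\rangle\ge\Big(\frac c2-2|I|L(M+1)\rho\Big)\varphi(|a'|). \tag{9.11}$$

*An upper bound on each cube.* Apply (6.1) to $Q\in\mathcal Q_i$, with $y=y_Q$ and $\bar h=H_i(0)$. We have $\ell+\operatorname{dist}(y_Q,Q)\le(M+1)|x_Q|$. For $n\in\mathcal D$ we also have $|h_{in}-\bar h|\le2L|a_n'|$ and $\ell\le\rho|a_n'|$. By (9.9) and (9.10),

$$\sum_{n\in\mathcal D}\omega_Q\langle v_i(a_n),y_Q-a_{in}\rangle\le(M+1)(4L^2\Delta\eta+B\rho)\sum_{n\in\mathcal D}\varphi(|a_n'|)+C\omega_Q(k+1). \tag{9.12}$$

*Conclusion.* Sum (9.11) over the profiles $a_1,\dots,a_N$, and sum (9.12) over $i$ and the cubes visited. The left sides agree. Since $p\ge2$, (9.9) gives $\omega_Q\le Cw(2^{-k})$. Our choices of $\eta$ and $\rho$ therefore leave

$$\frac c4\sum_{n\le N}\varphi(|a_n'|)\le C\sum_{k\ge0}(k+1)\,2^{-\sigma|k-\log_2(1/r)|}\le C\log(1/r).$$

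If $|a_n|>r$, then $\varphi(|a_n'|)\ge\varphi(r/2)=2^{-p-\sigma}r^p$. Letting $N\to\infty$ proves (7.1), which implies convergence. ∎

***Proof of Proposition 7.2.*** Fix a path on which Theorem 6.1 holds. Let $\nu$ be a weak limit point of the empirical distributions of $a_1,\dots,a_N$, and let $\delta:A_i\to A_i$ be continuous.

On each dyadic cube $Q$ of side $\ell$ meeting $A_i$, apply (6.1) with $y$ equal to the value of $\delta$ at some point of $Q\cap A_i$. Sum over these finitely many cubes and divide by $N$. Let $N\to\infty$ along the sequence defining $\nu$, then $\ell\to0$, and then $\eta\to0$. We obtain

$$E_\nu\langle v_i(a),\delta(a_i)-a_i\rangle\le0 .$$

Take $\delta(x)=x+f(x)(y-x)$, with $f:A_i\to[0,1]$ continuous and $y$ in a countable dense set. It follows that $\nu$-a.s., $\langle E_\nu[v_i\mid a_i],y-a_i\rangle\le0$ for all $y\in A_i$. By concavity, $\nu$ is a correlated equilibrium, and so it is the point mass at $a^*(\theta)$.

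Thus $N^{-1}\sum_{n\le N}|a_n-a^*(\theta)|\to0$ almost surely. In particular $a^*(\theta)$, the almost sure limit of the average actions, is a random variable. By bounded convergence, the numbers $E_P|a_n-a^*(\theta)|$ have Cesàro limit zero.

Deleting all dates outside a deterministic infinite set leaves an economy. So every subsequence of these nonnegative numbers also has Cesàro limit zero. They must therefore tend to zero. ∎

***Proof of Corollary 7.3.*** Proposition 5.1(c) gives (i)⇒(ii), and Theorem 7.1 gives (ii)⇒(iii). Proposition 8.1, proved next, gives (iii)⇒(iv). Suppose (i) fails. We construct a correlated equilibrium that is not a point mass.

Suppose first that $J_{ii}\le0$ for some $i$. Let $a_i$ be distributed on the two endpoints of $A_i$ with mean $0$, and let the other actions be $0$. Agent $i$'s marginal utility points weakly outward at each endpoint. Every other agent has mean marginal utility zero. So this is a correlated equilibrium.

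Now suppose $J_{ii}>0$ for all $i$. Apply the minimax theorem to $\sum_id_i(JX)_{ii}$, with $d$ in the simplex and $X$ positive semidefinite of trace one. A positive value would give (i), after a small perturbation of $d$. Hence some such $X$ has $(JX)_{ii}\le0$ for all $i$. (This alternative is due to Barker, Berman and Plemmons [1].) By increasing the diagonal entries of $X$, we can arrange that $(JX)_{ii}=0$ for all $i$.

Conditions of this kind on second moments describe the Gaussian equilibria in [2]; we use a bounded version. Write $X=YY^\top$ with $Y$ square. Let $\xi$ be uniform on the unit sphere, and put $a=\varepsilon Y\xi$, with $\varepsilon>0$ so small that $a\in A$. The $i$th rows of $Y$ and $JY$ are orthogonal. Either the latter row is zero, or reflection of $\xi$ along it preserves $a_i$ and changes the sign of $v_i(a)$. In both cases $E[v_i(a)\mid a_i]=0$. Since $X\neq0$, the law of $a$ is not a point mass. ∎

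***Proof of Proposition 8.1.*** Mixing two distinct correlated equilibria gives a correlated equilibrium $\nu$ that is not a point mass. Under a common prior $P$, let the $a_n$ be independent draws from $\nu$, and let the noises be standard normal and independent of everything else. Agent $i$ is told the sequence $(a_{in})_{n\ge1}$ at the outset, and afterwards sees only the $z_{in}$. Given $\mathcal F_{in}$, the law of $a_n$ is $\nu(\cdot\mid a_{in})$, so (4.2) holds. A nondegenerate i.i.d. sequence does not converge in probability. ∎

***Proof of Proposition 8.2.*** *The game.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[1/4,1/2]$, with compact support in $(0,1)$. Put

$$f(t)=1-\chi(t)(1+t^2),\qquad F(x,y)=xf(y/x),\qquad F(0,y)=0 .$$

Then $-t^2\le f(t)\le1$. Also $f(t)=-t^2$ on $[1/4,1/2]$, and $f=1$ near $0$ and on $[1,\infty)$. The function $F$ is homogeneous of degree one and smooth on the nonnegative quadrant away from the origin, so it is Lipschitz.

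Let $\theta\in[0,1]$, $U_i=xh-x^2/2$ and $s=|a_1-\theta|$. Take $H_i=a_i+v_i$, where

$$v_1=\theta-a_1,\qquad v_2=s-F(a_2,a_3),\qquad v_3=s-F(a_3,a_2).$$

Condition (S) holds, and $a^*(\theta)=(\theta,0,0)$ is a Nash equilibrium.

*Condition $(U_p)$.* Let $1<p<2$. The continuous function $f(t)+t^p$ is positive on $[0,1]$; let $c_p>0$ be its minimum. For $x\ge y\ge0$ with $x>0$,

$$x^{p-1}F(x,y)+y^{p-1}F(y,x)=x^p\big(f(y/x)+(y/x)^p\big)\ge c_px^p .$$

Fix a finitely supported $\nu$. We have $s=\sqrt{2R_1}$. For $i=2,3$, the mean $\bar v=E_\nu[v_i\mid a_i=x]$ is at least $-x$. If it is negative, the deviation to $x+\bar v$ is feasible and gains $\bar v^2/2$. Hence $-\bar v\le\sqrt{2R_i(x)}$ in all cases. With $b=\max\{a_2,a_3\}$,

$$c_pE_\nu b^p\le\sum_{i=2,3}E_\nu\big[a_i^{p-1}(s-v_i)\big]\le\sum_{i=2,3}E_\nu\Big[b^{p-1}\big(\sqrt{2R_1}+\sqrt{2R_i}\big)\Big].$$

Hölder's inequality, together with $s=\sqrt{2R_1}$, gives (5.1).

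*Recommendations for a given $s$.* If $s=0$ or $s>1/2$, recommend $a_2=a_3=s$. Both marginal utilities are then zero.

Otherwise let $j\ge0$ satisfy $2^js\in(1/4,1/2]$. Put $x_k=2^ks$ for $0\le k\le j$, and $x_{j+1}=1$. Draw a state $k\in\{0,\dots,j\}$ with probability proportional to $\pi_k$, where

$$\pi_0=1,\qquad\frac{\pi_k}{\pi_{k-1}}=\frac{1+2^k/4}{2^k-1}.$$

In state $k$ recommend the actions $x_k$ and $x_{k+1}$. The one with even index goes privately to class 2, and the other to class 3. Obedience is optimal in each case:

- A class told $x_0$ knows that the other's action is higher. Its marginal utility is $s-x_0=0$.
- A class told $x_k$, with $1\le k\le j$, faces $x_k/2$ in state $k-1$ and a higher action in state $k$. Its mean marginal utility is proportional to $\pi_{k-1}(s+x_k/4)+\pi_k(s-x_k)=0$.
- A class told $1$ has marginal utility $s+x_j^2>0$ and is at the top of its action set.

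The ratios $\pi_k/\pi_{k-1}$ are all at least $1/4$, and are at most $3/7$ for $k\ge3$. So $\pi_j\ge4^{-j}\ge4s^2$ and $\sum_{k\ge0}\pi_k<\infty$. The action $1$ is therefore recommended with probability at least $c_0s^2$, for an absolute constant $c_0>0$.

*The economy.* Under the common prior $P$, let $\theta$ be uniform on $[0,1]$, and let all noises be independent standard normal variables. Class 1 sees only the observations $z_{1n}=\theta+\varepsilon_{1n}$ and plays its posterior mean of $\theta$.

Classes 2 and 3 know $\theta$, and see the past observations of class 1 as well as their own. They therefore know $s_n=|a_{1n}-\theta|$. At each date they receive and follow the recommendations for $s_n$, drawn with fresh independent randomness. Then (4.2), (O) and (AC) hold.

We claim that $\sum_ns_n^2=\infty$ almost surely. Let $S_n=\varepsilon_{11}+\dots+\varepsilon_{1n}$. After $n$ observations, the posterior of class 1 is the normal law with mean $\theta+S_n/n$ and variance $1/n$, conditioned on $[0,1]$. Almost surely $\theta\in(0,1)$ and $S_n/n\to0$. Then $s_{n+1}-|S_n|/n$ is exponentially small, and $s_n\to0$. It remains to show that $\sum_nS_n^2/n^2=\infty$.

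Let $Y_k=\sum_{2^k\le n<2^{k+1}}S_n^2/n^2$. Then $EY_k\ge1/2$, and Minkowski's inequality gives $EY_k^2\le3(EY_k)^2$. By the Paley–Zygmund inequality, $P(Y_k\ge1/4)\ge1/12$. So with probability at least $1/12$ we have $Y_k\ge1/4$ infinitely often, and the series diverges. Divergence is unaffected by finite permutations of the noises. By the Hewitt–Savage law it has probability one, which proves the claim.

Given $\theta$ and the noises of class 1, the recommendations at different dates are independent. By the second Borel–Cantelli lemma, almost surely $\max\{a_{2n},a_{3n}\}=1$ infinitely often. ∎
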